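# Aggregating Importance Weights with Quasi-Polynomial Sample Size in the Absence of Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential importance sampling produces unbiased estimates that are products of $m$ factors. The sample mean, the Bayesian median of means and every other rule bounded by the largest estimate can need exponentially many of them. This paper shows that a different aggregation rule removes the exponential cost. Suppose the factors are independent with values in $[1,B]$, and only the products are observed. For fixed $B$, the minimax number of independent products needed to estimate their mean within a fixed relative error is
$$\exp\Big\{(1+o(1))\,(\log m)^2\Big/\log\tfrac{\sqrt B+1}{\sqrt B-1}\Big\}.$$
It is attained by a damped sum of sample cumulants of the log-estimates. For $B=1+m^{-\beta}$ with $0<\beta<1/2$, and a small fixed error, the minimax number has exact order $m^{\lfloor1/\beta\rfloor(1-2\beta)}$. Independence of the factors can be dropped: $\exp\{O(\log^2m)\}$ estimates suffice whenever their logarithms have range $O(m)$ and a moment generating function without zeros in a known, fixed complex neighborhood of $[0,1]$. This covers Markov samplers with bounded factors and transition densities bounded above and below, as well as the standard sampler for Fibonacci permutations.

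## 1 Introduction

Let $\hat\theta_1,\dots,\hat\theta_n$ be independent copies of a positive unbiased estimate $\hat\theta$ of a number $\theta$. Orenstein (2019) proposed combining them with the Bayesian median of means, a median of Dirichlet-weighted averages, and called for better general-purpose aggregation rules. One of his test cases is a sequential importance sampler that counts permutations of $m$ objects. There $\hat\theta$ is a product of up to $m$ bounded factors, and almost all of its mean comes from values of exponentially small probability.

Chatterjee and Diaconis (2018) showed that in such problems the sample mean needs about $e^{D}$ estimates, where $D$ is the Kullback–Leibler divergence of the target from the proposal. Typically $D$ is proportional to $m$. This paper determines how much of that cost the best aggregation rule can avoid.

Let $\mathcal P(m,B)$ be the set of laws of
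$$\hat\theta=c\,W_1W_2\cdots W_m,$$
where $c>0$ and the $W_i$ are independent with values in $[1,B]$, $B>1$. The factors need not be identically distributed, and they are not observed. Put
$$\tau=\frac{\sqrt B-1}{\sqrt B+1},\qquad \varphi(w)=\frac{4}{\log B}\operatorname{artanh}w,\tag{1}$$
so that $\varphi(\tau)=1$. For an integer $k\ge1$, the *damped cumulant estimator* is computed in three steps:

1. set $S_i=\log\hat\theta_i$ and $\overline S=\frac1n\sum_iS_i$;
2. expand $\log\big(\frac1n\sum_ie^{\varphi(w)(S_i-\overline S)}\big)=\sum_{j\ge2}\hat a_jw^j$ around $w=0$;
3. return $\hat\theta_{\mathrm{DC}}=\exp\big(\overline S+\sum_{j=2}^k\hat a_j\tau^j\big)$.

In terms of the cumulants $\hat\kappa_j$ of the empirical distribution of the $S_i$,
$$\log\hat\theta_{\mathrm{DC}}=\overline S+\sum_{j=2}^kc_{j,k}\frac{\hat\kappa_j}{j!},\qquad c_{j,k}=\sum_{l=j}^k\tau^l\,[w^l]\varphi(w)^j\in[0,1].$$
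Thus $k=1$ gives the geometric mean, and larger $k$ adds corrections for variance, skewness and so on. The cost is $O(nk+k^3)$ arithmetic operations.

A *rule* is any function $T$ of $\hat\theta_1,\dots,\hat\theta_n$, possibly randomized, and its *error* is $|\log(T/\theta)|$. Let $n^*(m,B,\varepsilon)$ be the least $n$ for which some rule has error at most $\varepsilon$ with probability at least $4/5$ under every law in $\mathcal P(m,B)$. The rule may depend on $m$, $B$ and $\varepsilon$.

**Theorem 1.**

*(i) Fix $B>1$, let $\varepsilon=\varepsilon_m$, and put $k_m=\log(m/\varepsilon)/\log(1/\tau)$. If $k_m\to\infty$ and $k_m/m\to0$, then*
$$\log n^*(m,B,\varepsilon)=(1+o(1))\,k_m\log(m/k_m).$$
*In particular, $\log n^*=(1+o(1))(\log m)^2/\log(1/\tau)$ for fixed $\varepsilon$.*

*(ii) Fix $0<\beta<1/2$, and let $B=1+m^{-\beta}$ and $K=\lfloor1/\beta\rfloor$. There are $c_\beta,C_\beta>0$ such that, for every fixed $\varepsilon\in(0,c_\beta)$ and all large $m$,*
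$$c_\beta\,m^{K(1-2\beta)}\varepsilon^{-2}\le n^*(m,B,\varepsilon)\le C_\beta\,m^{K(1-2\beta)}\varepsilon^{-2}.$$

*The upper bounds are attained by $\hat\theta_{\mathrm{DC}}$. The lower bounds already hold for factors with values in $\{1,B\}$.*

By comparison, the sample mean and the Bayesian median of means need $e^{\Omega(m)}$ estimates for a fixed error in case (i), and $\exp\{\Omega(m^{1-2\beta})\}$ in case (ii).

What the estimator uses is that
$$M(z)=\mathbb E[\hat\theta^{\,z}]$$
has no complex zeros near $[0,1]$. This is the absence of a phase transition between proposal and target, in the sense of Yang and Lee (1952). When $\log\hat\theta$ has range $O(m)$, this condition on a known, fixed neighborhood gives a quasi-polynomial sample size under any dependence (Theorem 10). If it holds only near $[t,1]$, then $D$ can be replaced by the divergence of the law tempered to power $t$ (Theorem 13).

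**Example 2** (Fibonacci permutations). For the sampler in Section 5.3.1 of Orenstein (2019), the sample mean needs about $e^{0.0204m}$ estimates (Chung et al., 2021; Diaconis and Kolesnik, 2021). Proposition 9 shows that the Bayesian median of means also needs exponentially many, whatever its tuning. From the same estimates, $\hat\theta_{\mathrm{DC}}/\theta\to1$ in probability as soon as $n\ge\exp\{0.57(\log m)^2\}$.

These results concern rates of growth, and no simulations are reported. In Example 2 the finite-sample bound improves on $e^{0.0204m}$ only once $m$ is in the thousands, where both sample sizes are out of reach. The polynomial regime of Theorem 1(ii) is the more likely one to matter in practice.

**Paper structure.** Section 2 discusses earlier work. Section 3 shows why rules that stay near the observed values fail. Section 4 analyzes the estimator, proves the lower bound and Theorem 1, and explains how to choose $k$. Section 5 treats Fibonacci permutations, dependent factors and phase transitions. Section 6 lists open questions.

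## 2 Related Work

Chatterjee and Diaconis (2018) and Agapiou et al. (2017) study the sample size needed by the usual importance sampling averages. The standard ways to stabilize those averages reduce the influence of large values. They include truncation (Ionides, 2008), adaptive Winsorization (Orenstein, 2022), and robust mean estimators (Catoni, 2012; Devroye et al., 2016; Orenstein, 2019). Section 3 applies to all of them. Other methods fit a tail model to the weights (Vehtari et al., 2024; Yao and Tikhonov, 2026). No subexponential guarantee over $\mathcal P(m,B)$ appears to have been known for any rule.

Sequential Monte Carlo does achieve polynomial cost under mixing conditions (Cérou et al., 2011; see also Le Fay et al., 2026). It needs the partial products and intervenes while samples are generated. The setting here is that of Orenstein (2019), in which the final estimates are all that is given. Theorem 1(i) shows that, in this setting, polynomial cost is impossible.

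Estimating $\log\theta$ by a truncated cumulant series is an old idea in physics (Zwanzig, 1954; Jarzynski, 1997; Hummer, 2001; Endres et al., 2011). Continuing the logarithm of a partition function through a zero-free region is the interpolation method of Barvinok (2016), and the upper bound below follows that method. In Barvinok's setting the Taylor coefficients are computed exactly from a description of the model. Here they must be estimated from unlabelled weights. The contribution is the resulting sample complexity, together with a lower bound showing that no other use of the weights has a better leading term in the exponent.

The lower bound uses moment matching, as in Wu and Yang (2019). Sums of Bernoulli variables with matching moments are known to be close (Roos, 2000; Daskalakis and Papadimitriou, 2015), and Diakonikolas et al. (2016) used Chebyshev nodes to construct such pairs. The sharp constant requires a bound in Hellinger distance, which is proved directly below. The argument for Markov chains is an elementary form of complex cone contraction (Rugh, 2010).

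## 3 Rules Bounded by the Largest Estimate

Any median of weighted means is at most $\max_i\hat\theta_i$. The skewness-corrected approximation in Orenstein (2019) is at most $2\max_i\hat\theta_i$, since its correction has absolute value at most $\frac16\max_i|\hat\theta_i-\overline\theta|$, where $\overline\theta$ is the sample mean. This alone forces an exponential sample size.

**Proposition 3.** *Suppose a rule satisfies $T\le2\max_i\hat\theta_i$ and has error at most $1$ with probability at least $4/5$. Then*
$$n\ge\frac{\sqrt\theta}{3M(1/2)}.$$
*If $\hat\theta$ is a product of $m$ independent factors, each uniform on $\{1,B\}$, this reads $n\ge\frac13(1+\tau^2)^{m/2}$.*

*Proof.* Success requires $\max_i\hat\theta_i\ge\theta/(2e)$. By a union bound and Markov's inequality for $\hat\theta^{1/2}$, this has probability at most $n\sqrt{2e/\theta}\,M(1/2)$. The first claim follows because $\frac45/\sqrt{2e}>\frac13$. For one uniform factor,
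$$\frac{\mathbb E[\sqrt W]}{\sqrt{\mathbb E[W]}}=\frac{1+\sqrt B}{\sqrt{2(1+B)}}=(1+\tau^2)^{-1/2}.\qquad\square$$

A rule that succeeds with subexponentially many estimates must therefore return a value exponentially larger than anything it has seen.

## 4 Damped Cumulant Estimator

Write $S=\log\hat\theta$ and $\widehat M(z)=\frac1n\sum_ie^{zS_i}$. The sample mean is $\widehat M(1)$. Although $\widehat M$ is unreliable at $1$, it has small relative error on a disc around $0$. The estimator continues $\log M$ from that disc to $1$.

Let $\mathbb D$ be the open unit disc. A *chart* is a power series $\varphi(w)=\sum_{j\ge1}\varphi_jw^j$ with real coefficients and $\|\varphi\|^2=\sum_j\varphi_j^2<\infty$, together with a point $\tau\in(0,1)$ such that $\varphi(\tau)=1$. Steps 1–3 define $\hat\theta_{\mathrm{DC}}$ for any chart.

A law satisfies *condition $Z(\varphi,L)$* if

- (a) $\log\mathbb E[e^{x(S-\mathbb ES)}]\le vx^2/2$ for all real $x$, where $v=L/\|\varphi\|^2$;
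- (b) $M$ has no zeros in $\varphi(\mathbb D)$.

By (a), $M$ is entire. The condition remains true if $L$ is increased.

### 4.1 Theoretical Guarantees

The following form of Carathéodory's inequality is used several times.

**Lemma 4.** *Let $f(w)=\sum_ja_jw^j$ be holomorphic in $\mathbb D$. If the positive part of $\operatorname{Re}(f-a_0)$ has mean at most $A$ on every circle $|w|=r<1$, then $|a_j|\le4A$ for all $j\ge1$.*

*Proof.* The function $\operatorname{Re}(f-a_0)$ has mean zero on each circle, so its absolute value has mean at most $2A$. Now use
$$a_jr^j=\frac1\pi\int_0^{2\pi}\operatorname{Re}\big(f(re^{i\vartheta})-a_0\big)e^{-ij\vartheta}\,d\vartheta$$
and let $r\to1$. $\square$

**Proposition 5.** *Assume $Z(\varphi,L)$. Let $1\le k\le L$, $0<\delta<1/2$ and $n\delta\ge9^k$. With probability at least $1-2\delta$,*
$$\Big|\log\frac{\hat\theta_{\mathrm{DC}}}{\theta}\Big|\le\frac{2L\tau^{k+1}}{1-\tau}+\frac{\max\{3,\ 10\tau\sqrt{L/k}\}^k}{\sqrt{n\delta}}.\tag{2}$$

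*Proof.* The estimator is scale equivariant, so assume $\mathbb ES=0$.

*The population series.* By (b), $M\circ\varphi$ has a holomorphic logarithm $f(w)=\sum_ja_jw^j$ on $\mathbb D$ with $a_0=0$. It is real on $(-1,1)$, so $f(\tau)=\log\theta$. Also $a_1=\varphi_1\mathbb ES=0$. By (a),
$$\operatorname{Re}f\le\log M(\operatorname{Re}\varphi)\le\frac v2(\operatorname{Re}\varphi)^2.$$
The mean of $(\operatorname{Re}\varphi)^2$ on a circle is at most $\|\varphi\|^2/2$. Lemma 4 therefore gives $|a_j|\le L$.

*The sampling error.* Define
$$R(w)=\frac{\widehat M(\varphi(w))}{M(\varphi(w))}-1=\sum_{j\ge1}R_jw^j,\qquad r=\frac12\sqrt{\frac kL}\le\frac12 .$$
For $|w|=r$, the coefficient bound and the Cauchy–Schwarz inequality give
$$|f(w)|\le\frac{Lr^2}{1-r}\le\frac k2,\qquad v|\varphi(w)|^2\le\frac{Lr^2}{1-r^2}\le\frac k3.$$
Hence
$$\mathbb E|R(w)|^2\le\frac{M(2\operatorname{Re}\varphi(w))}{n\,|M(\varphi(w))|^2}\le\frac{e^{5k/3}}n.$$

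Put $\eta=e^{5k/6}/\sqrt{n\delta}$, so that $\eta\le1$. By Parseval's identity and Markov's inequality, $\sum_j|R_j|^2r^{2j}\le\eta^2$ with probability at least $1-\delta$. On this event, Cauchy–Schwarz gives
$$\sum_j|R_j|(r/2)^j\le\eta/\sqrt3.$$
The norm on the left is submultiplicative. So the coefficients $d_j$ of $\log(1+R)$ satisfy
$$\sum_j|d_j|(r/2)^j\le-\log(1-\eta/\sqrt3)\le\eta .$$
Consequently,
$$\Big|\sum_{j\le k}d_j\tau^j\Big|\le\eta\max\{1,2\tau/r\}^k.$$
Since $e^{5/6}<2.5$, this is at most the second term of (2).

*Combining the two.* The series in step 2 equals $f+\log(1+R)-\overline S\varphi$. Using $\sum_j\varphi_j\tau^j=1$,
$$\log\hat\theta_{\mathrm{DC}}-\log\theta=\sum_{j\le k}d_j\tau^j+\sum_{j>k}(\overline S\varphi_j-a_j)\tau^j.$$
By (a), $S$ has variance at most $v$. Chebyshev's inequality gives $|\overline S|\le\sqrt v$ with probability at least $1-1/n\ge1-\delta$. Then $|\overline S\varphi_j|\le\sqrt L\le L$, and the last sum is at most the first term of (2) in absolute value. $\square$

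As usual, the median of $O(\log(1/\delta))$ independent repetitions turns a success probability of $4/5$ into $1-\delta$.

**Proposition 6.** *Every law in $\mathcal P(m,B)$ satisfies $Z(\varphi,5m)$ for the chart (1).*

*Proof.* Let $b=\log B$. The chart maps $\mathbb D$ onto the strip $|\operatorname{Im}z|<\pi/b$. For $z$ in this strip, the values of $W_i^z$ are nonzero and lie in a sector of opening less than $\pi$. Thus $\mathbb E[W_i^z]\neq0$, and (b) follows by independence.

Hoeffding's lemma gives (a) with $v=mb^2/4$. Finally,
$$\|\varphi\|^2=\frac{16}{b^2}\sum_{j\text{ odd}}j^{-2}=\frac{2\pi^2}{b^2},$$
so $v\|\varphi\|^2=\pi^2m/2\le5m$. $\square$

### 4.2 A Lower Bound for All Rules

In (2), the $k$-th order term has size about $m\tau^k$ and takes about $(m/k)^k$ estimates to resolve. Both quantities are intrinsic to the problem.

**Proposition 7.** *Let $k\ge1$, $m\ge2k$, and let $\tau$ be as in (1). For every rule $T$ there is a law in $\mathcal P(m,B)$, with $c=1$ and factors in $\{1,B\}$, under which*
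$$\Big|\log\frac T\theta\Big|\ge\frac{m\tau^k}{4k}\min\Big\{1,\ \frac{(m/k)^{k/2-1}}{2\sqrt n}\Big\}$$
*with probability at least $1/4$.*

*Proof.* Let $\eta\in(0,1]$ be the minimum in the display. Two laws will be built, each of the form $\hat\theta=B^X$ with $X$ a sum of $m$ independent Bernoulli variables.

*The blocks.* Let $\mathsf C_k$ be the Chebyshev polynomial of degree $k$. For $s\in[-1,1]$,
$$\mathsf C_k(x)-s=2^{k-1}\prod_{j=1}^k(x-x_j),\qquad x_j=\cos\frac{\arccos s+2\pi j}{k}.$$
An *$s$-block* is a sum of $k$ independent Bernoulli variables with means $(1+x_j)/2$. Its generating function is
$$G_s(u)=\prod_{j=1}^k\Big(\frac{1+u}2-x_j\frac{1-u}2\Big)=2^{1-2k}(1-u)^k\Big\{\mathsf C_k\Big(\frac{1+u}{1-u}\Big)-s\Big\}.$$
Substituting $2\mathsf C_k(x)=(x+\sqrt{x^2-1})^k+(x-\sqrt{x^2-1})^k$ gives
$$\begin{aligned}G_s(u)&=4^{-k}\big\{(1+\sqrt u)^{2k}+(1-\sqrt u)^{2k}-2s(1-u)^k\big\}\\&=2^{1-2k}\Big\{\sum_{j=0}^k\binom{2k}{2j}u^j-s(1-u)^k\Big\}.\end{aligned}\tag{3}$$

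Let $N=\lfloor m/(2k)\rfloor$, so that $m/(4k)\le N\le m/(2k)$, and let $\ell=m-Nk\ge m/2$. Under $F_\pm$, let $X$ be the sum of $N$ independent $(\pm\eta)$-blocks and $\ell$ further fair Bernoulli variables. Denote the corresponding means of $B^X$ by $\theta_\pm$.

*The means are far apart.* By (3),
$$G_s(B)=4^{-k}(1+\sqrt B)^{2k}\{1+\tau^{2k}-2s(-\tau)^k\}.$$
Therefore
$$\Big|\log\frac{\theta_+}{\theta_-}\Big|=2N\operatorname{artanh}\frac{2\eta\tau^k}{1+\tau^{2k}}\ge2N\eta\tau^k\ge\frac{\eta m\tau^k}{2k}.\tag{4}$$

*The laws are close.* Write $H^2(P,Q)=\sum_j(\sqrt{P(j)}-\sqrt{Q(j)})^2$. Let $P_\pm$ be the law of a single $(\pm\eta)$-block plus $\ell$ fair Bernoulli variables. Let $Q$ be the Binomial$(\ell+k,1/2)$ law, and let $\Delta$ be the signed measure with generating function
$$\Big(\frac{1-u}2\Big)^k\Big(\frac{1+u}2\Big)^\ell .$$
From (3) and $\binom{2k}{2j}\ge\binom kj$,
$$P_+-P_-=-2^{2-k}\eta\,\Delta,\qquad P_++P_-\ge2^{2-k}Q.$$
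It follows that
$$H^2(P_+,P_-)\le\sum_j\frac{(P_+(j)-P_-(j))^2}{P_+(j)+P_-(j)}\le2^{2-k}\eta^2\sum_j\frac{\Delta(j)^2}{Q(j)}.$$

To evaluate the last sum, let $\xi$ be uniform on $\{0,1\}^{\ell+k}$, write $|\xi|=\sum_i\xi_i$, and put $\chi_A=(-1)^{\sum_{i\in A}\xi_i}$. For any set $A$ of size $k$,
$$\frac{\Delta(j)}{Q(j)}=\mathbb E\big[\chi_A\ \big|\ |\xi|=j\big].$$
By symmetry, $\mathbb E[\chi_A\mid|\xi|]$ is the average of $\chi_{A'}$ over all sets $A'$ of size $k$. These functions are orthonormal, so
$$\sum_j\frac{\Delta(j)^2}{Q(j)}=\binom{\ell+k}{k}^{-1}\le\Big(\frac{2k}m\Big)^k.$$
Thus $H(P_+,P_-)\le2\eta(k/m)^{k/2}$.

Now pass from $F_+$ to $F_-$ by exchanging one block at a time. Adding an independent variable cannot increase $H$, so the triangle inequality gives
$$H(F_+,F_-)\le N\,H(P_+,P_-)\le\eta(k/m)^{k/2-1}\le\frac1{2\sqrt n}.$$
The total variation distance between the two $n$-fold products is at most $\sqrt n\,H(F_+,F_-)\le1/2$.

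By (4), the two events $\{|\log(T/\theta_\pm)|<\eta m\tau^k/(4k)\}$ are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$, and one of them is at most $3/4$. $\square$

### 4.3 Optimal Sample Size

*Proof of Theorem 1.* For the upper bounds, use Propositions 5 and 6 with $L=5m$ and $\delta=1/10$.

(i) Choose an integer $C_B$ with $(1+10/(1-\tau))\tau^{C_B}\le1$. Take
$$k=\lceil k_m\rceil+C_B,\qquad n=\lceil10(100L/k)^k\rceil.$$
Since $k=o(m)$, for large $m$ the hypotheses of Proposition 5 hold and the second term of (2) is at most $\tau^k$. The error is then at most
$$\Big(1+\frac{10}{1-\tau}\Big)m\tau^k\le m\tau^{k_m}=\varepsilon.$$
Moreover $\log n=(1+o(1))k_m\log(m/k_m)$.

For the lower bound, take $k=\lfloor k_m-\log(5k_m)/\log(1/\tau)\rfloor$. Then $k\sim k_m$ and $m\tau^k/(4k)>\varepsilon$. By Proposition 7, every rule fails with probability at least $1/4$ under some law when $n\le\frac14(m/k)^{k-2}$. This gives the matching bound on $\log n^*$.

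(ii) Here $m^{-\beta}/6\le\tau\le m^{-\beta}/4$. Take $k=K$. The first term of (2) is $O(m^{1-\beta(K+1)})=o(1)$, and the second is $O(m^{K(1-2\beta)/2}/\sqrt n)$. This proves the upper bound.

Since $\beta K\le1$, we have $m\tau^K/(4K)\ge6^{-K}/(4K)$. If $\varepsilon$ is below this constant, Proposition 7 shows that success requires
$$n\ge\frac{(m\tau^2/K)^K}{64\,\varepsilon^2},$$
which is the lower bound. $\square$

### 4.4 Choosing $k$

For a fixed chart, the optimal exponent can be reached without knowing $m$.

**Corollary 8.** *Fix a chart and constants $C,\gamma>0$, and put $g=\log(1/\tau)$. Take $k=\lfloor\sqrt{(\log n)/g}\rfloor$. If*
$$\log n\ge(1+\gamma)^2(\log m)^2/g,$$
*then $\hat\theta_{\mathrm{DC}}/\theta\to1$ in probability as $m\to\infty$, uniformly over laws satisfying $Z(\varphi,Cm)$.*

*Proof.* We have $\log n\ge gk^2$ and $gk\ge(1+\gamma)\log m-g$. In particular $k\to\infty$. Apply Proposition 5 with any fixed $\delta$ and
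$$L=\max\{Cm,k\}=O(e^{gk/(1+\gamma)}).$$
The first term of (2) is $O(e^{-gk\gamma/(1+\gamma)})$. The logarithm of the second is at most $-\frac{\gamma}{2(1+\gamma)}gk^2+O(k)$. Both terms tend to zero. $\square$

## 5 Applications

### 5.1 Fibonacci Permutations

A Fibonacci permutation of $m$ objects moves each object by at most one place. The sampler works from left to right. While at least two objects remain, a fair coin decides whether the first is fixed or swapped with its neighbor. If $N_m$ coins are tossed, then $\hat\theta=2^{N_m}$ is unbiased for the number of such permutations. The successive steps are dependent, but this does not matter.

**Proposition 9.** *The law of $2^{N_m}$ belongs to $\mathcal P(m,2)$. With the chart (1) for $B=2$ and the $k$ of Corollary 8, $\hat\theta_{\mathrm{DC}}/\theta\to1$ in probability when $n\ge\exp\{0.57(\log m)^2\}$. Any rule as in Proposition 3 needs $n\ge\frac14e^{0.0049m}$.*

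*Proof.* The generating functions $g_m(u)=\mathbb E[u^{N_m}]$ satisfy
$$g_0=g_1=1,\qquad g_m=\frac u2(g_{m-1}+g_{m-2}).$$
Suppose $\arg u=\vartheta\in(0,\pi)$. The ratios $\rho_m=g_m/g_{m-1}$ obey $\rho_1=1$ and $\rho_m=\frac u2(1+1/\rho_{m-1})$. If $\rho_{m-1}$ is nonzero with argument in $[0,\vartheta]$, then $1+1/\rho_{m-1}$ is nonzero with argument in $[-\vartheta,0]$. So $\rho_m$ is again nonzero with argument in $[0,\vartheta]$.

By induction and conjugation, all zeros of $g_m$ are real, and hence nonpositive. Since $g_m(1)=1$ and $\deg g_m\le m$,
$$g_m(u)=\prod_{i=1}^m(1-p_i+p_iu)$$
for some $p_i\in[0,1]$. This is the first claim. The second follows from Proposition 6 and Corollary 8, since $1/\log(3+2\sqrt2)<0.568$.

For the third, the recursion gives $M(1/2)=g_m(\sqrt2)\le1.2658^m$ and $\theta=g_m(2)\ge((1+\sqrt5)/2)^{m-1}$. Now apply Proposition 3. $\square$

### 5.2 Dependent Factors

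The next result makes no assumption about how $\hat\theta$ is generated.

**Theorem 10.** *Let $\Omega\subset\mathbb C$ be an open set containing $[0,1]$. There are a chart and constants $C_1,C_2$, depending only on $\Omega$, with the following property. Let $m\ge2$ and $0<\varepsilon<1$. Suppose $\log\hat\theta$ takes values in an interval of length $m$ and $M$ has no zeros in $\Omega$. Then $\hat\theta_{\mathrm{DC}}$ with $k=\lceil C_1\log(m/\varepsilon)\rceil$ has error at most $\varepsilon$ with probability at least $4/5$ whenever*
$$n\ge\exp\{C_2\log m\cdot\log(m/\varepsilon)\}.$$

*Proof.* For some $\rho>0$, the set $\Omega$ contains the rectangle $-\rho<\operatorname{Re}z<1+\rho$, $|\operatorname{Im}z|<\rho$. Let $\varphi$ be the conformal map of $\mathbb D$ onto this rectangle with $\varphi(0)=0$ and $\varphi'(0)>0$. It is bounded and has real coefficients, so it is a chart with $\tau=\varphi^{-1}(1)$. Condition (b) holds by assumption.

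To check (a), assume $\mathbb ES=0$, so that $|S|\le m$. By Lemma 4, the Taylor coefficients of $w\mapsto\log M(\rho w)$ are at most $4\rho m$ in absolute value, and those of orders $0$ and $1$ vanish. Thus $\log M(x)\le8mx^2/\rho$ for $|x|\le\rho/2$. For $|x|>\rho/2$,
$$\log M(x)\le m|x|\le2mx^2/\rho.$$
So $Z(\varphi,Cm)$ holds with $C=16\|\varphi\|^2/\rho$.

Apply Proposition 5 with $L=\max\{Cm,k\}$ and $\delta=1/10$. The first term of (2) is at most $\varepsilon/2$ if $C_1$ is large. The second is at most $\varepsilon/2$ once $n\ge40(100L/k)^k/\varepsilon^2$, which holds if $C_2$ is large. $\square$

Uniform mixing supplies the zero-free region.

**Proposition 11.** *Let $\xi_0,\dots,\xi_m$ be a Markov chain, not necessarily homogeneous. Suppose its $j$-th transition has a density with values in $[1/\kappa,\kappa]$ with respect to a probability measure $\nu_j$. Given the chain, let $W_1,\dots,W_m\in[1,B]$ be independent, with the law of $W_j$ depending only on $j$, $\xi_{j-1}$ and $\xi_j$. For $\hat\theta=c\prod_jW_j$, the function $M$ has no zeros in*
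$$-1<\operatorname{Re}z<2,\qquad|\operatorname{Im}z|<\frac{(\kappa B^2)^{-4}}{18\log B}.$$

*Proof.* Put $\omega=(\kappa B^2)^{-2}$ and $\gamma=\omega/9$, and fix $z$ in the rectangle. Then $|\operatorname{Im}z|\log B\le\omega\gamma/2$. Define
$$h_j(x)=\mathbb E\Big[\prod_{i>j}W_i^z\ \Big|\ \xi_j=x\Big].$$
The claim is that $h_j$ never vanishes and that its argument stays in an interval of length $\gamma$. This holds for $h_m=1$. Assume it holds for $h_j$.

Let $\mathbb E_x$ denote expectation under the law of $(\xi_j,W_j)$ given $\xi_{j-1}=x$, reweighted by $W_j^{\operatorname{Re}z}|h_j(\xi_j)|$ and normalized. Then $h_{j-1}(x)$ is a positive multiple of $\mathbb E_x[e^{i\alpha}]$, where
$$\alpha=\arg h_j(\xi_j)+\operatorname{Im}z\cdot\log W_j.$$
The variable $\alpha$ lies in an interval of length $\sigma=3\gamma/2$, so
$$\big|\mathbb E_x[e^{i(\alpha-\mathbb E_x\alpha)}]-1\big|\le\sigma^2/2.$$
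Hence $h_{j-1}(x)\ne0$, and its argument is within $\sigma^2$ of $\mathbb E_x\alpha$.

Under every $\mathbb E_x$, the law of $\xi_j$ dominates $\omega$ times one fixed probability measure, namely the normalization of $|h_j|\,d\nu_j$. As $x$ varies, $\mathbb E_x\alpha$ therefore varies by at most $(1-\omega)\gamma+\omega\gamma/2$. The argument of $h_{j-1}$ varies by at most
$$(1-\omega)\gamma+\omega\gamma/2+2\sigma^2=\gamma.$$
This proves the claim. Since $\gamma<\pi$, it follows that $M(z)=c^z\,\mathbb E[h_0(\xi_0)]\ne0$. $\square$

Independent factors are a special case of this model. Theorems 1 and 10 thus show that, for fixed $\kappa$, $B$ and $\varepsilon$, its minimax sample size is $\exp\{\Theta(\log^2m)\}$, whatever the state spaces.

**Example 12** (Particle filters). Consider a hidden Markov model with $m$ observations. Suppose its transition densities lie in $[1/\kappa,\kappa]$ and each likelihood factor varies by a ratio of at most $B$. A bootstrap filter with $N$ particles and multinomial resampling returns an unbiased estimate of the likelihood, which is a product of averages of these factors. The particle system is a Markov chain with transition densities in $[\kappa^{-N},\kappa^N]$, so Proposition 11 applies. For fixed $N$, $\kappa$ and $B$, the final outputs of $\exp\{O(\log^2m)\}$ independent runs determine the likelihood to any fixed relative error.

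### 5.3 Phase Transitions

Suppose now that $M$ is known to be zero-free only near $[t,1]$. Write $\Lambda=\log M$ and
$$D_t=t\Lambda'(t)-\Lambda(t).$$
This is the Kullback–Leibler divergence of the law reweighted by $\hat\theta^{\,t}$ from the original law. It is nondecreasing in $t\geq0$, and $D_1$ is the divergence in the threshold of Chatterjee and Diaconis (2018). Starting the expansion at $t$ replaces $D_1$ by $D_t$.

**Theorem 13.** *Fix $t\in(0,1)$ and an open set $\Omega\supset[t,1]$. Let $\mathcal Q_m$ be the set of laws with $|\log\hat\theta|\le m$ for which $M$ has no zeros in $\Omega$.*

*(i) There are a constant $A$ and a rule depending only on $t$, $\Omega$ and $m$ such that the following holds for all large $m$ and every law in $\mathcal Q_m$. If $n\ge\exp\{D_t+A\sqrt m\log m\}$, the error is at most $1/m$ with probability at least $1-1/m$.*

*(ii) Suppose $\Omega\subset\{\operatorname{Re}z>t_0\}$, $1\le D\le t_0m$ and $n\le e^D/2$. Then every rule has error at least $(1-t_0)m/2$ with probability at least $1/4$ under some law in $\mathcal Q_m$ with $D_t\le D$.*

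*Proof.* (i) Constants $C$ depend only on $t$ and $\Omega$. Let $\psi$ map $\mathbb D$ conformally onto a rectangle in $\Omega$ that contains $[t,1]$ and is symmetric about the real axis. Normalize it by $\psi(0)=t$ and $\psi'(0)>0$, and put $\tau=\psi^{-1}(1)$. Write
$$\Lambda(\psi(w))=\sum_{j\ge0}a_jw^j,\qquad\log\widehat M(\psi(w))=\sum_{j\ge0}\hat a_jw^j,$$
the second as an expansion around $w=0$. The rule is $\log T=\sum_{j=0}^k\hat a_j\tau^j$.

Since $|S|\le m$, Lemma 4 gives $|a_j|\le Cm$ for $j\geq1$. Choose $k=O(\log m)$ so that $\sum_{j>k}|a_j|\tau^j\le1/(2m)$. The same lemma, applied on a disc around $t$, gives
$$|\Lambda(z)-\Lambda(t)-\Lambda'(t)(z-t)|\le Cm|z-t|^2\tag{5}$$
for $z$ in a fixed neighborhood of $t$.

Put $r=m^{-1/2}$, $\gamma=m^{-1/2}\log m$ and $p=1+\gamma$. For $|w|=r$ and $z=\psi(w)$, (5) yields
$$\Lambda(p\operatorname{Re}z)-p\operatorname{Re}\Lambda(z)\le\gamma D_t+C\log^2m.$$
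The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ for independent centered real variables and $1\le p\le2$. Apply it to the real and imaginary parts of $R(w)=\widehat M(z)/M(z)-1$. This gives
$$\mathbb E|R(w)|^p\le Cn^{-\gamma}\frac{M(p\operatorname{Re}z)}{|M(z)|^p}\le\exp\{-(A-C)\log^2m\}.$$

By Cauchy's estimate, $\sum_{j\ge0}|R_j|(r/2)^j$ is at most twice the mean of $|R|$ on $|w|=r$. For large $A$, Markov's inequality shows that this sum is at most $\exp\{-\frac A4\log^2m\}$ with probability at least $1-1/m$. As in Proposition 5, on that event
$$\sum_{j\le k}|\hat a_j-a_j|\tau^j\le2(2/r)^k\exp\{-\tfrac A4\log^2m\}.$$
Since $(2/r)^k\le\exp\{C\log^2m\}$, the right side is at most $1/(2m)$ for large $A$.

(ii) Compare $\hat\theta\equiv1$ with the law that equals $e^m$ with probability $q=e^{-D}$ and equals $1$ otherwise. For the second law, the zeros of $M$ have real part $(D+\log(1-q))/m<t_0$. Also $D_t\le\log(1/q)=D$, because its smaller atom has mass $q$. Both laws therefore qualify.

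Their log-means differ by at least $m-D\ge(1-t_0)m$. The two samples are within total variation distance $nq\le1/2$. Conclude as in Proposition 7. $\square$

## 6 Conclusion

For products of $m$ bounded factors that are independent or uniformly mixing, the exponential cost of importance sampling comes from averaging, and a better aggregation rule reduces it to $\exp\{\Theta(\log^2m)\}$. For independent factors the constant in the exponent is determined exactly, and the cost becomes polynomial when the factors are polynomially close to constant.

Three questions remain. The estimator needs a chart, and it would be useful to select one from the data. The sharp constant is not known for Markov chains. Finally, $\hat\theta_{\mathrm{DC}}$ has no guarantee when $M$ has zeros in the chart, so a practical version should be paired with a diagnostic and tested at moderate $m$.
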